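# A short proof that instantaneous information transfer is asymmetric

Claude

*Autonomous unpublished manuscript*

### Abstract

Bauwens showed that universal enumerable causal semimeasures violate the chain rule by a factor exponential in the length of the timeseries. The likelihood of two timeseries can also change by such a factor when the presumed direction of instantaneous influence is reversed. Both claims are derived here from one induction with two cases, and a comparison with the uniform distribution. A variant of the induction reaches the best known constant.

## Introduction

A probability distribution on two timeseries $x,y$ can be factorized with $x_i$ generated before $y_i$ in each time step, or with $y_i$ generated before $x_i$. Both orders give the same likelihood. The central result of [3], Proposition 2.12 together with Lemma 2.13, is that this fails by an exponential factor for universal enumerable semimeasures. It underlies the claim of [3] that instantaneous cause and consequence can sometimes be told apart, and it is the theorem reproved here.

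Three earlier arguments give an exponential gap.

- The proof in [3] applies the on-line coding theorem of [5] to the main theorem of [2], which rests on strings whose complexity is itself complex.
- The shortest one is [4, Proposition 6]. It builds the series from the pairs $00$, $01$ and $11$, waiting for one of two semimeasures to cross a threshold. There are two thresholds, which depend on the history and are updated in three cases. A new semimeasure is then constructed from these thresholds and verified.
- Barmpalias and Liu [1, Theorem 4.1] strengthen Muchnik's paradox [7] by bounding the sum of two supermartingales. They use all four pairs and an analysis of two-round martingales (Lemmas 4.2–4.5). This yields the failure of the chain rule. The reversal of direction is not treated there.

The proof below takes the waiting procedure and the three pairs from [4], and the use of a sum from [1]. The new observation is that a single threshold $(2/3)^i$, fixed in advance, is enough. No thresholds have to be updated, and no semimeasure has to be fitted to them. Since $(2/3)^2<1/2$, tossing a fair coin for $y$ already gives the gap.

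**Overview of results.** Section 1 defines causal semimeasures. Section 2.1 contains the complete proof of the theorem, with a gap of $(9/8)^n$. The base is unspecified in [3], and is $4/3$ in [4, Proposition 6].

The remaining parts are supplements. Section 2.2 raises the gap to $(3/2)^n$, the value obtained by a more involved argument in the appendix of [4]. Section 3 shortens the proof of [3, Proposition 3.3]. The appendix treats a stricter reading of the definitions.

**Definitions and notation.** Letters come from either $\{0,1\}$ or $\omega$, and Sections 1 and 2 apply to both alphabets. The empty word is $\epsilon$, the length of $v$ is $l(v)$, and $v^i=v_1\dots v_i$. The set of binary words of length $n$ is $2^n$. Logarithms are binary.

As in [3], every function has the length $n$ of the timeseries as an implicit argument. A function is *enumerable* if it is the limit of a non-decreasing computable sequence of rational functions, uniformly in $n$. The notation $f\geqslant^* g$ means that $cf\geqslant g$ for a constant $c$ independent of all arguments, including $n$. An element of a class is *universal* if it dominates every element in this sense.

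A *bivariate semimeasure* is a non-negative function on pairs of words of length $n$ with sum at most $1$. The universal enumerable one is $m(x,y)$.

# 1 Causal semimeasures

**Definition 1.1.** Let $P(u|v)\geqslant 0$ be defined for words with $l(u)=l(v)\leqslant n$.

- $P$ is an *instantaneous causal semimeasure* if $P(\epsilon|\epsilon)\leqslant 1$ and, for all $u,v$ shorter than $n$ and every letter $b$,
$$\sum_a P(ua|vb)\leqslant P(u|v). \tag{1}$$
- $P$ is a *causal semimeasure* if, in addition, $P(ua|vb)$ does not depend on $b$.

By (1), $P$ does not increase when its arguments are extended, and $\sum_xP(x|y)\leqslant1$.

These are the on-line semimeasures of [5], which describe the structural equations with partial computable functions in [3]. The enumerable instantaneous causal semimeasures have a universal element $m(x|y\uparrow^+)$, and the enumerable causal semimeasures have a universal element $m(x|y\uparrow)$ [5]. The existence of the universal elements is needed to state the theorem, and no other result is used to prove it.

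# 2 Asymmetry of instantaneous information transfer

## 2.1 The main result

Following [3], let

$$EIT(x\uparrow;y\uparrow)=\log\frac{m(x,y)}{m(x|y\uparrow)\,m(y|x\uparrow)}.$$

**Proposition 2.1.** *For every $n$ there are $x,y\in2^n$ that satisfy both*

$$EIT(x\uparrow;y\uparrow)-\log\frac{m(y|x\uparrow^+)}{m(y|x\uparrow)}\;\geqslant\; n\log\frac98-O(1), \tag{2}$$

$$\log\frac{m(x|y\uparrow^+)}{m(x|y\uparrow)}-\log\frac{m(y|x\uparrow^+)}{m(y|x\uparrow)}\;\geqslant\; n\log\frac98-O(1). \tag{3}$$

For a small enough $c>0$, the right sides exceed $cn$ for all $n\geqslant1/c$. Hence (2) gives Lemma 2.13 and the first claim of Proposition 2.12 of [3], where a linear lower bound is written "$\geqslant o(n)$".

The second claim there allows $x,y\in\omega^n$, and asks for a bound proportional to the total size $\sum_i(\log x_i+\log y_i)$. Any two fixed letters can serve as $0$ and $1$ below, so this size is $\Theta(n)$ and (3) gives that claim.

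*Proof.* The left sides of (2) and (3) are the logarithms of

$$\frac{m(x,y)}{m(x|y\uparrow)\,m(y|x\uparrow^+)}\qquad\text{and}\qquad\frac{m(y|x\uparrow)\,m(x|y\uparrow^+)}{m(x|y\uparrow)\,m(y|x\uparrow^+)}. \tag{4}$$

Take $D,x,y$ from Lemma 2.2 below, with $A$ and $B$ universal. The two factors of the common denominator have sum at most $2(2/3)^n$, so their product is at most $(4/9)^n$.

Let $U(v)=2^{-l(v)}$ for binary $v$, and $U(v)=0$ otherwise. Then $U$ is a causal semimeasure that ignores its condition, and $U(y)D(x|y)$ is an enumerable bivariate semimeasure. By universality,

$$m(x,y)\geqslant^*2^{-n},\qquad m(y|x\uparrow)\geqslant^*2^{-n},\qquad m(x|y\uparrow^+)\geqslant^*1.$$

Both ratios in (4) are therefore $\geqslant^*2^{-n}(9/4)^n=(9/8)^n$. $\square$

**Lemma 2.2.** *Let $A$ be a causal and $B$ an instantaneous causal semimeasure, both enumerable. There is an enumerable instantaneous causal semimeasure $D$ such that for every $n$, some $x,y\in2^n$ satisfy*

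$$D(x|y)=1\qquad\text{and}\qquad A(x|y)+B(y|x)\leqslant2\,(2/3)^n.$$

*Proof.* For a history $z=(u,v)$, write $zab=(ua,vb)$, $A(z)=A(u|v)$ and $B(z)=B(v|u)$. By Definition 1.1,

$$A(z00)+A(z11)\leqslant A(z),\qquad B(z00)+B(z01)\leqslant B(z). \tag{5}$$

Let $\theta_i=(2/3)^i$. For a history $z$ of length $i-1$, let $F(z)$ be the following computation.

> Enumerate $A(z00)$ and $B(z00)$ in alternating steps until one of them exceeds $\theta_i$. Output $1$ if it is $A(z00)$, and $0$ if it is $B(z00)$.

Define $x,y$ inductively. With $z=(x^{i-1},y^{i-1})$, let

$$(x_i,y_i)=\begin{cases}(F(z),\,1)&\text{if $F(z)$ halts,}\\ (0,\,0)&\text{otherwise.}\end{cases}$$

It is shown by induction that $A+B\leqslant2\theta_i$ at $(x^i,y^i)$. This holds for $i=0$. For the step there are two cases.

- If $F(z)$ does not halt, the next history is $z00$, where both terms are at most $\theta_i$.
- If $F(z)$ halts, then by (5) one of the terms drops by more than $\theta_i$, and the other does not increase. The sum is at most $2\theta_{i-1}-\theta_i=2\theta_i$.

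Finally, let $D(u|v)=1$ if each pair $(u_j,v_j)$ equals $(0,0)$ or $(F(u^{j-1},v^{j-1}),1)$, and let $D(u|v)=0$ otherwise. Then $D$ is enumerable and $D(x|y)=1$. It satisfies (1), because the history and $v_j$ allow at most one value of $u_j$. $\square$

The role of Halting information is explicit here: $y_i$ says whether a computation halts, and $x_i$ is its output. An observer who sees $y_i$ first knows whether to wait, and obtains $x_i$ for free.

## 2.2 A larger constant

Allowing the fourth pair $10$, as in [1], gives the constant found in the appendix of [4].

**Proposition 2.3.** *Proposition 2.1 holds with $3/2$ in place of $9/8$.*

*Proof.* Let $A,B$ be universal, with the notation of Lemma 2.2. Let $W$ be the Bernoulli measure with $W(0)=1/3$ and $W(1)=2/3$. The history $z=(u,v)$ is extended so that $(A+B)(z)\leqslant2W(v)$ remains true. It is true for the empty history.

Write $\bar a=1-a$. Now $F(z)$ searches for an $a\in\{0,1\}$ with

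$$A(z\bar a0)+B(za0)>2W(v0), \tag{6}$$

and outputs the first one found.

- If $F(z)=a$, move to $za1$. Definition 1.1 gives $A(za1)\leqslant A(z)-A(z\bar a0)$ and $B(za1)\leqslant B(z)-B(za0)$. The sum is at most $2W(v)-2W(v0)=2W(v1)$.
- If $F(z)$ does not halt, (6) fails for both $a$. Adding the two inequalities gives $(A+B)(z00)+(A+B)(z10)\leqslant4W(v0)$. Move to one of $z00,z10$ where the sum is at most $2W(v0)$.

For the resulting $x,y$, the denominator in (4) is at most $W(y)^2$.

For binary $u,v$, where $v$ has $k$ zeros, let $D(u|v)=2^{-k}$ if $u_j=F(u^{j-1},v^{j-1})$ whenever $v_j=1$. Let $D$ vanish in all other cases. This is an enumerable instantaneous causal semimeasure, and $W(y)=(2/3)^nD(x|y)$. With $W$ in place of $U$, both numerators in (4) are $\geqslant^*W(y)D(x|y)=(3/2)^nW(y)^2$. $\square$

# 3 Associated causal semimeasures

In [3], the enumerable causal semimeasures are contrasted with those obtained by Bayes' rule, which have no universal element. This section gives a short proof of that result, [3, Proposition 3.3].

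Let $P>0$ be a bivariate semimeasure on binary words, extended to prefixes by summation. Its *associated* causal semimeasure is

$$P(x|y\uparrow)=\prod_{i=1}^n\frac{P(x^i,y^{i-1})}{P(x^{i-1},y^{i-1})}. \tag{7}$$

A conditional semimeasure $P(x|y)$ is identified with the bivariate semimeasure $2^{-n}P(x|y)$. The device of doubling the mass during a computably bounded number of stages comes from [3, Algorithm 2].

**Proposition 3.1.** *For every enumerable $P>0$ there is an enumerable conditional semimeasure $Q>0$ such that for every $n$, some $x,y\in2^n$ satisfy*

$$Q(x|y\uparrow)\geqslant2^{n-2}P(x|y\uparrow).$$

*Proof.* Fix $y=0^n$ and an enumeration $P_t$ of $P$ with $P_0>0$. Let $N_t(x)$ and $M_t(x)$ be the products of the numerators and of the denominators in (7) for $P_t$. Both are non-decreasing in $t$ and lie in $(0,1]$. Moreover, $\sum_xN_t(x)/M_t(x)=1$.

At time $t=0$, nominate an $x$ with $N_t(x)/M_t(x)\leqslant2^{-n}$. Whenever $N_t$ of the current nominee has doubled since its nomination, nominate again by the same rule. The number of nominations is at most

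$$J=1+\sum_x\lceil\log(1/N_0(x))\rceil,$$

which is computable from $n$. The last nominee satisfies $P(x|y\uparrow)\leqslant2^{1-n}$.

Enumerate a semimeasure $q$ on $2^n$ as follows. Start with total mass $2^{-J}$, spread uniformly. At each nomination, double the total mass and give all the new mass to the nominee. The total stays at most $1$, and the last nominee holds at least half of it. For $Q(x|y)=q(x)$, the product (7) telescopes to $q(x)/\sum_{x'}q(x')$, which is at least $1/2$ for the last nominee. $\square$

# 4 Conclusion

If $x_i$ is generated first, a fixed upper bound on the sum of the two causal semimeasures can be made to shrink by a factor $2/3$ in each step. This bounds their product by $(4/9)^n$. If $y_i$ is generated first, the same data cost one coin toss per step. This comparison accounts for both the failure of the chain rule and the asymmetry of instantaneous influence. The optimal constant is not determined here.

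# References

[1] G. Barmpalias and L. Liu. Aspects of Muchnik's paradox in restricted betting. arXiv:2201.07007, 2022. Numbering as in the version dated October 2026.

[2] B. Bauwens. Additivity of on-line decision complexity is violated by a linear term in the length of a binary string. arXiv:0908.4457, 2009.

[3] B. Bauwens. Influence tests I: ideal composite hypothesis tests, and causal semimeasures. arXiv:0912.2688, 2009.

[4] B. Bauwens. Asymmetry of the Kolmogorov complexity of online predicting odd and even bits. In *STACS 2014*, LIPIcs 25, pages 125–136, 2014. Version with appendices: arXiv:1307.4007.

[5] A. Chernov, A. Shen, N. Vereshchagin, and V. Vovk. On-line probability, complexity and randomness. In *ALT 2008*, pages 138–153. Springer, 2008.

[6] M. Li and P.M.B. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications.* Springer, 2008.

[7] An.A. Muchnik. Algorithmic randomness and splitting of supermartingales. *Problems of Information Transmission*, 45(1):54–64, 2009.

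## Causal semimeasures without loss of mass

The structural equations of [3], and the on-line semimeasures in its proof of Lemma 2.13, allow strict inequality in (1). However, [3, Section 2.4] defines values on prefixes by summation, which can be read as requiring equality. Inequalities (2) and (3) also hold for universal elements $A,B$ of these smaller classes, each with its own pair $x,y$.

The proof of (2) is unchanged, since $A$ and $B$ still satisfy Definition 1.1.

For (3), the classical argument for Chaitin's $\Omega$ is used [6]. Let $\gamma=A(\epsilon|\epsilon)+B(\epsilon|\epsilon)\in(0,2]$. Equality in (1) gives, for all $x,y$,

$$\sum_{x'}A(x'|y)+\sum_{y'}B(y'|x)=\gamma. \tag{8}$$

Let $k=\lfloor n/2\rfloor$, and let $T$ be the set of pairs $(x,y)$ with $y\in2^n$ and $x=y^k0^{n-k}$. Since $A$ is causal, induction gives $\sum_{u\in2^k}A(u|u)\leqslant1$. Hence the mean of $A(x|y)$ over $T$ is at most $2^{-k}$. Since $x$ takes $2^k$ values in $T$, the mean of $B(y|x)$ is at most $2^{k-n}\leqslant2^{-k}$.

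Given an integer $0\leqslant j<2^{k+1}$, enumerate $A$ and $B$ until the left side of (8) exceeds $j2^{-k}$ for all pairs in $T$. Then output a pair of $T$ at which the current approximation of $A+B$ is smallest. This value is at most $2\cdot2^{-k}$.

For the $j$ with $j<2^k\gamma\leqslant j+1$, the procedure halts, and the value can later grow by at most $2^{-k}$. The output pair therefore satisfies $A(x|y)+B(y|x)\leqslant3\cdot2^{-k}$.

For each $j$ that produces an output, add weight $2^{-k-1}$ to its $y$, and extend to prefixes by summation. This is an enumerable causal semimeasure that ignores its condition and has equality in (1). Hence $m(y|x\uparrow)\geqslant^*2^{-k}$. The map $y\mapsto y^k0^{n-k}$ is total and acts letter by letter, so $m(x|y\uparrow^+)\geqslant^*1$. The second ratio in (4) is thus $\geqslant^*2^k\geqslant^*(9/8)^n$. $\square$
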